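# On Confidence Intervals for Exponentially Many Local Optima in $NK$ Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution-free lower confidence bound for the number of local optima, computed from the outcomes of $r$ restarts of local search, is at most of order $r^2$. We construct lower bounds that are valid for every function on $\{0,1\}^N$ and use polynomially many evaluations. On $NK$ landscapes with uniformly distributed tables and adjacent or random interactions they are, with high probability, within a factor $1+\varepsilon$ of the true number. The polynomial does not depend on $K$, and the same procedures sample the optima almost uniformly. The running time is also polynomial for adjacent interactions with any $K$, and for a wider class of local interactions when $K$ is at least a large multiple of a logarithm. In the other cases only the number of evaluations is shown to be polynomial. For general landscapes the quadratic limit persists, even when all basins are equal.

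## 1 Introduction

The number of local optima is a standard measure of the ruggedness of a landscape. Let $g:\mathcal X\to\mathbb R$ be an objective function on $\mathcal X=\{0,1\}^N$, $N\ge2$, available through evaluations. The *margin* of site $i$ at a point $x$ is
$$m_i(x)=g(x)-g(x\oplus e_i),$$
and the site is *stable* if $m_i(x)\ge0$. The set $\mathcal X^o$ of local optima consists of the points at which all sites are stable. We seek confidence intervals for $\nu=|\mathcal X^o|$.

Most estimates of $\nu$ count repetitions among the optima found by restarts (see [1, 2] and the comparison in [3]). Eremeev and Reeves [1] obtained in this way lower confidence bounds that hold for all basin sizes. They also identified two difficulties. Their bounds grow only quadratically with the number of restarts, whereas $\nu$ may be exponential. Their two-sided intervals assume equal basins, and missed the true value on $NK$ landscapes. Simple random sampling [4] needs no assumption on basins, but its cost is inversely proportional to the density of optima. In the worst case, even approximate counting of local optima is intractable [5].

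We address both difficulties for the $NK$ model [6]. Put $k=K+1\le N$. A *structure* is a list of $k$-element sets $B_1,\dots,B_N$ of sites, with $a\in B_a$. The landscape is
$$g(x)=\sum_{a=1}^N f_a(x|_{B_a}),$$
where all entries of the tables $f_a$ are independent and uniform on $[0,1]$. In the *adjacent* structure $B_a=\{a,\dots,a+K\}$ modulo $N$. In the *random* structure the other $K$ elements of $B_a$ are chosen uniformly, independently for each $a$.

We call a structure *$\kappa$-local* if the sites are partitioned into blocks so that:

- (L1) every site lies in at least $k/\kappa$ sets;
- (L2) every set has at least $k/\kappa$ sites in one block, which is designated its *home*;
- (L3) for every block $A$, at most $\kappa k$ sets meet a set that meets $A$.

The adjacent structure is 5-local, with arcs of lengths between $k$ and $2k-1$ as blocks. Likewise, the translates of a cube in a $d$-dimensional torus form a $5^d$-local structure.

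**Theorem 1.** *Fix $\kappa\ge1$ and $0<\eta\le1$. Let $0<\varepsilon,\alpha\le1/2$ and $0\le K<N$. For each class below there is a randomized procedure that makes $(N/\varepsilon\alpha)^{O(1)}$ evaluations and returns a number $L$ with*
$$P\{L>\nu\}\le\alpha\quad\text{for every function }g:\mathcal X\to\mathbb R.$$
*If $g$ is an $NK$ landscape of that class, the following holds with probability at least $1-2\alpha$ over the landscape and the procedure.*

*(a) For a $\kappa$-local structure whose blocks are given, $L\le\nu\le(1+\varepsilon)L$.*

*(b) For the random structure, $L\le\nu\le(1+\varepsilon)L$.*

*(c) For any structure in which each site lies in between $k/\kappa$ and $\kappa k$ sets, $L\le\nu\le2^{\eta N+1}L$.*

*The running time is $(N/\varepsilon\alpha)^{O(1)}$ for the adjacent structure with any $K$, and throughout (a) if $K\ge C_0\ln(N/\varepsilon\alpha)$. The exponents and $C_0$ depend only on $\kappa$, and in (c) on $\eta$.*

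The procedures are given neither the sets nor the tables. Evaluations and exact arithmetic operations have unit cost. In (a) and (b) we also obtain almost uniform samples from $\mathcal X^o$.

The main point is that the exponents do not depend on $K$. For $K=O(\log N)$ the whole function can be learned with polynomially many evaluations [7], and adjacent instances then yield to dynamic programming [8]. For $K$ near $\sqrt N$, however, learning the function, random sampling and counting repetitions all cost at least $\exp(\Omega(\sqrt N))$ (see Sect. 3.4). The probabilistic literature [9, 10, 11, 12] studies the mean of $\nu$ over an ensemble, which gives no model-free bound for a given instance. We know of no earlier method for counting or uniformly sampling these optima with polynomial cost for all $K$.

Sect. 2 explains the quadratic limit and describes two estimators, which are built from known tools. Sect. 3 contains the main work, the proof that they are accurate on $NK$ landscapes. Sect. 4 discusses what remains open.

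## 2 Confidence Bounds for Arbitrary Landscapes

We first show that better statistics cannot remove the quadratic limit. The argument resembles that of McAllester and Stratos [13] for entropy.

**Proposition 1.** *Let $L$ be computed from $r$ independent draws from a distribution $p$ on $\mathcal X$, and suppose that $P\{L>|\operatorname{supp}p|\}\le\alpha$ for all $p$. Then $P\{L>r^2/\delta\}\le\alpha+\delta$ for all $p$ and all $0<\delta<1$.*

*Proof.* Draw a list of $R=\lfloor r^2/\delta\rfloor$ points from $p$. Its empirical distribution has support of size at most $R$. With probability at least $1-r^2/(2R)\ge1-\delta$, a sample of size $r$ from the list uses distinct positions, and it is then distributed as a sample from $p$. □

Free access to $g$ does not help in general, even under the equal-basin assumption of [1]. In the next statement the local search always flips the leftmost strictly improving bit.

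**Proposition 2.** *Let $N=3m+2$, $m\ge1$ and $0<\delta<1$. Suppose that a procedure makes at most $q\ge1$ evaluations and satisfies $P\{L>\nu\}\le\alpha$ for every $g$. Then there is a landscape with $2^m$ local optima, equal basins and ascents of at most $N+2$ steps, on which $P\{L>\lceil4q^2/\delta\rceil\}\le\alpha+\delta$.*

*Proof.* Write $x=(c,w,u)$, with parts of lengths $2$, $2m$ and $m$. For a map $\sigma:\{0,1\}^m\to\{0,1\}^{2m}$ put
$$g_\sigma(c,w,u)=\begin{cases}N-|u|&\text{if }c=11,\ w\in\operatorname{Im}\sigma,\\ 1&\text{if }c=01,\ w=\sigma(u),\\ -|w\oplus\sigma(u)|&\text{if }c=00,\\ -N|c|&\text{otherwise,}\end{cases}$$
where $|\cdot|$ counts ones. The local optima are the points $(11,w,0)$ with $w\in\operatorname{Im}\sigma$. An ascent from $(c,w,u)$ takes at most $N+2$ steps. It ends at $(11,w,0)$ if $c_2=1$ and $w\in\operatorname{Im}\sigma$, and at $(11,\sigma(u),0)$ otherwise. So an injective $\sigma$ gives $2^m$ equal basins.

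Let $R=\lceil4q^2/\delta\rceil$. If $R\ge2^m$, the claim follows from the validity of $L$. Otherwise we compare a uniformly random injection with a second random map, which sends each $u$ to an independently chosen member of a list of $R$ independent uniform strings.

An evaluation is determined by $\sigma(u)$ and by whether $w\in\operatorname{Im}\sigma$. Consider an oracle that answers each new $u$ by an independent uniform string, and declares $w$ to be in the image only if it has been given as an answer. For the injection, the true answers can be coupled with this oracle except with probability $q^22^{-2m-1}+2q2^{-m}$. The two terms bound a repeated answer and a correct guess of an unseen value. For the second map the corresponding bound is $q^2/(2R)+q2^{-m}$. The total is at most $4q^2/R\le\delta$.

The second map always gives $\nu\le R$. Hence $P\{L>R\}\le\alpha+\delta$ for a random injection, and so for some injection. □

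Thus accuracy can be expected only on restricted classes, although validity can be required everywhere. Call a random pair $(Z,x^*)$, with $Z\ge0$ and $x^*\in\mathcal X$, a *conservative estimator* if
$$E\big[Z\,\mathbf 1\{x^*=x\}\big]\le\mathbf 1\{x\in\mathcal X^o\}\quad\text{for every }g\text{ and every }x.\tag{1}$$
In particular $EZ\le\nu$. For the rest of the paper put
$$\ell=\lceil4\ln(1/\alpha)/\varepsilon\rceil,\qquad M=\lceil100N\ell/\alpha\rceil .$$
For a random landscape, call the estimator *accurate* if $P\{|Z/\nu-1|>1/M\}\le1/M$. The following use of a minimum is taken from model counting [14].

**Proposition 3.** *Let $Z_1,\dots,Z_\ell$ come from independent runs of a conservative estimator on $g$, and put $L=\alpha^{1/\ell}\min_tZ_t$. Then $P\{L>\nu\}\le\alpha$ for every $g$. If the estimator is accurate, then $L\le\nu\le(1+\varepsilon)L$ with probability at least $1-2\alpha$. In that case, outside a set of landscapes of probability at most $\alpha$, the law of $x^*$ is within total variation distance $\varepsilon$ of the uniform law on $\mathcal X^o$.*

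*Proof.* For fixed $g$, Markov's inequality gives $P\{Z_t>\nu\alpha^{-1/\ell}\}\le\alpha^{1/\ell}$, which proves the first claim. If the estimator is accurate, all $Z_t$ are at least $(1-\varepsilon/4)\nu$ except with probability $\ell/M\le\alpha$. Since $\alpha^{1/\ell}\ge1-\varepsilon/4$, we then have $(1+\varepsilon)L\ge\nu$.

Let $\beta(g)=P\{Z<(1-1/M)\nu\mid g\}$. By (1), for every $F\subseteq\mathcal X$,
$$P\{x^*\in F\mid g\}\le\beta(g)+\frac{|F\cap\mathcal X^o|}{(1-1/M)\nu}.$$
The distance is therefore at most $\beta(g)+2/M$, whose mean is at most $3/M\le\varepsilon\alpha$. Markov's inequality completes the proof. □

### 2.1 The Splitting Procedure

The first estimator is a form of multilevel splitting (see e.g. [15]). Let $\mathcal X_j$ be the set of points at which sites $1,\dots,j$ are stable. A *move at level $j$* chooses a block uniformly, redraws its bits uniformly, and accepts the result if it lies in $\mathcal X_j$.

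Population 0 consists of $n$ independent uniform points. For $j=1,\dots,N$ do the following.

1. Let $\hat\theta_j$ be the fraction of population $j-1$ lying in $\mathcal X_j$. These members are the *survivors*. If there are none, return $Z=0$ and any $x^*$.
2. Produce each of the $n$ members of population $j$ independently, by choosing a survivor uniformly and making $T$ moves at level $j$.

Return $Z=2^N\prod_j\hat\theta_j$, and let $x^*$ be a uniformly chosen member of population $N$.

**Proposition 4.** *This estimator is conservative, and its running time is polynomial in $N$, $n$ and $T$.*

*Proof.* Let $\gamma_j(x)$ be the expectation of $2^N\hat\theta_1\cdots\hat\theta_j$ times the fraction of population $j$ located at $x$. Then $\gamma_0\equiv1$, and $\gamma_j$ is obtained by restricting $\gamma_{j-1}$ to $\mathcal X_j$ and applying $T$ moves. The transition matrix of a move is symmetric on $\mathcal X_j$. By induction $\gamma_j$ is the indicator of $\mathcal X_j$, and $j=N$ gives (1). Each move needs at most $N+1$ evaluations. □

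### 2.2 The Quadrat Procedure

An ecologist who does not use recaptures may count a random plot, or quadrat, completely. Our quadrat is a random subcube. It is usually far too large to visit, but the margins on it can be interpolated. We use a version of Zippel's method [16]. A *Walsh polynomial* is a linear combination of the characters $x\mapsto(-1)^{\sum_{i\in S}x_i}$.

**Lemma 1.** *A function $F:\{0,1\}^R\to\mathbb R$ with at most $s$ nonzero Walsh coefficients can be recovered from evaluations, with probability at least $1-\delta$, in time polynomial in $R$, $s$ and $\ln(1/\delta)$. The time bound holds whatever $F$ is.*

*Proof.* A nonzero Walsh polynomial $G$ with at most $s$ terms satisfies
$$\max G^2\le s\,EG^2\le s\,P\{G\ne0\}\max G^2 .$$
So it is nonzero at a uniform point with probability at least $1/s$.

Let $\mathcal P_j$ consist of the intersections of the index sets of $F$ with $\{1,\dots,j\}$, and let $\mathcal P_0=\{\emptyset\}$. Suppose we know $\mathcal P_{j-1}$, together with $|\mathcal P_{j-1}|$ points of $\{0,1\}^{j-1}$ at which its characters form a nonsingular matrix. Extend each point by 0 and by 1, and take each set with and without $j$. The new matrix is a Kronecker product of nonsingular matrices. Hence, for any suffix $z$, at most $2s$ evaluations give all coefficients of $F(\cdot,z)$.

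As a function of $z$, such a coefficient is a Walsh polynomial with at most $s$ terms, and this polynomial is nonzero exactly for the sets in $\mathcal P_j$. Thus $\lceil s\ln(sR/\delta)\rceil$ random suffixes identify $\mathcal P_j$ except with probability $\delta/R$. Gaussian elimination selects the next set of points. Stage $R$ gives $F$. If more than $s$ sets ever appear, we stop and return the zero polynomial. □

The procedure has a parameter $0<\rho\le1$.

1. Put each site into a set $D$ independently with probability $\rho$. Fix the other bits uniformly, obtaining a subcube $Q$ of dimension $|D|$.
2. Apply Lemma 1 to each margin $m_i$ on $Q$, with $s=\lceil4MN(1+\rho)^k\rceil$ and $\delta=1/(4MN)$.
3. Let $O$ be the set of points of $Q$ at which all interpolated margins are nonnegative. If $O$ is empty, return $Z=0$ and any $x^*$. Otherwise compute $|O|$ and draw $x^*$ uniformly from $O$.
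4. Test $x^*$ by $N+1$ evaluations. Return $Z=2^{N-|D|}|O|$ if it is a local optimum, and $Z=0$ otherwise.

Step 3 uses no evaluations, but may take exponential time.

**Proposition 5.** *This estimator is conservative, and its number of evaluations is polynomial in $M$ and $(1+\rho)^k$. On any $NK$ landscape, $Z=2^{N-|D|}|Q\cap\mathcal X^o|$ with probability at least $1-1/(2M)$. For the adjacent structure and $\rho=1$, the running time can be made polynomial in $M$ and $2^k$.*

*Proof.* The left side of (1) vanishes unless $x\in\mathcal X^o$, and is always at most $E[2^{N-|D|}\mathbf 1\{x\in Q\}]=1$.

On an $NK$ landscape every margin has at most $\sum_a2^{|B_a\cap D|}$ nonzero coefficients on $Q$. This sum has mean $N(1+\rho)^k$, so it exceeds $s$ with probability at most $1/(4M)$. Otherwise all $N$ interpolations succeed except with probability $1/(4M)$.

In the adjacent case $m_i$ involves only the bits within cyclic distance $K$ of $i$. If an interpolated margin violates this, put $O=\emptyset$. Otherwise fix the first $2K$ bits and go round the cycle, remembering the last $2K$ bits (or enumerate $\mathcal X$ if $N\le4K$). This dynamic programme counts and samples $O$ in time $2^{O(k)}M^{O(1)}$. □

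## 3 Accuracy on $NK$ Landscapes

Put $\lambda=C\ln M$, where $C$ is a sufficiently large constant depending only on $\kappa$. For the random structure we take $\kappa=4$. If $k\le\lambda$, the quadrat procedure with $\rho=1$ is already accurate at polynomial cost. So until Sect. 3.4 we assume $k>\lambda$.

Fix the structure and a point $x$. The entries $Y_a=f_a(x|_{B_a})$ and $Y_{a,i}=f_a((x\oplus e_i)|_{B_a})$, $i\in B_a$, are independent, and
$$m_i(x)=\sum_{a:\,i\in B_a}(Y_a-Y_{a,i}).\tag{2}$$
Hence $\pi=P\{x\in\mathcal X^o\}$ does not depend on $x$, and $E\nu=2^N\pi$. By Harris's inequality, events that increase with the $Y_a$ and decrease with the $Y_{a,i}$ are positively correlated. (For this and the other standard inequalities, see [17].)

The next lemma bounds the cost of making a set of sites stable. Sharper bounds on $\pi$ itself are known for the adjacent structure [10]. Put
$$y=\sqrt{8\kappa\ln M/k}\le1/6,\qquad h=ky/(2\kappa).$$

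**Lemma 2.** *Consider the sum of any subfamily of the tables. Let $U$ be a set of sites, each lying in at least $k/\kappa$ sets of the subfamily, and let $t$ of these sets meet $U$. Put $\Lambda_x=\prod_a\big(1+12y(Y_a-\frac12)\big)$, the product being over those $t$ sets. Then $E[\Lambda_x\mathbf 1\{m_i(x)<h\}]\le M^{-2}$ for $i\in U$, and*
$$P\{m_i(x)\ge h\ \ \forall i\in U\}\ge\tfrac14e^{-12y^2t}=\tfrac14M^{-96\kappa t/k}.$$

*Proof.* Under the probability measure with density $\Lambda_x$ the entries remain independent, and the $t$ variables $Y_a$ have mean $\frac12+y$. For a site of $U$ lying in $d$ sets, (2) has mean $dy\ge2h$. Hoeffding's inequality bounds the probability of $m_i<h$ by $e^{-dy^2/4}\le M^{-2}$. So the displayed event has probability at least $1/2$ under the new measure. Now use the Cauchy–Schwarz inequality and $E\Lambda_x^2=(1+12y^2)^t$. □

### 3.1 Local Interactions

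We follow the tables as seen from the moving point, a device familiar from random walks in random environments [18]. It turns the splitting procedure into a walk in a convex polytope.

Let $H_a$ be the part of $B_a$ in its home block. The *view* of table $a$ from $x$ is the array
$$\omega_a(v)=f_a(x|_{B_a}\oplus v),\qquad v\in\{0,1\}^{B_a}\text{ with at most one 1 in }H_a .$$
The views $\omega=(\omega_a)$ form a point of a unit cube $\Omega$, and by (2) they determine all margins. Let $\Omega_j\subseteq\Omega$ be the set on which sites $1,\dots,j$ are stable, and let $\mu_j$ be the uniform distribution on it.

Redrawing block $A$ adds to $x$ a uniform vector $u$ supported on $A$. If the home of table $a$ is not $A$, its view is merely permuted, by $v\mapsto v\oplus u|_{B_a}$. Define the *ideal move* on $\Omega_j$ as follows. Choose $A$ and $u$, and apply these permutations. Replace the views of the tables with home $A$ by independent uniform arrays. Accept if the result lies in $\Omega_j$. The *ideal procedure* is the splitting procedure with these moves, started from independent uniform points of $\Omega$.

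**Lemma 3.** *On an $NK$ landscape with a $\kappa$-local structure, the real and ideal procedures can be coupled to return the same $Z$, except with probability at most $Nn^2(NT+1)^2(k+1)^22^{-k/\kappa}$.*

*Proof.* Reveal entries only when they first belong to the view from an initial or proposed point. Each initial point, and each proposal in the home block of $a$, draws a uniform string on $H_a$ independently of the past. Every revealed entry of $f_a$ has its $H_a$-part within distance 1 of an earlier draw. If the new draw is at distance at least 3 from all earlier ones, the new view consists of unrevealed entries, as in the ideal procedure.

There are at most $n(NT+1)$ draws for each table. By (L2), two given draws are within distance 2 with probability at most $(k+1)^22^{-k/\kappa}$. □

We need one result on convex bodies. *Coordinate hit-and-run* chooses a coordinate uniformly and resamples it from its conditional law, given the others, under the uniform distribution on the body. Narayanan and Srivastava [19, Theorem 1.1] proved the following (see also [20]). Let a closed convex body in $\mathbb R^d$ contain $[-1,1]^d$ and lie in $[-R,R]^d$. If the initial density with respect to the uniform distribution is at most $w$, then $\tilde O(d^7R^4w^4/\delta^4)$ steps bring the walk within total variation distance $\delta$ of uniform.

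Let $P_j$ be the transition operator of the ideal move.

**Lemma 4.** *$P_j$ is self-adjoint on $L^2(\mu_j)$. For $0<\beta<1$ there is $T\le(M/\beta)^{c}$, with $c$ depending only on $\kappa$, such that $\operatorname{Var}_{\mu_j}(P_j^T\varphi)\le\beta$ for all $j$ and all measurable $\varphi:\Omega_j\to[0,1]$.*

*Proof.* Expectations below refer to $\mu_j$. Let $\mathcal F_A$ be the $\sigma$-field of events that do not depend on the views with home $A$ and are invariant under all the permutations induced by vectors $u$ supported on $A$. The proposal in block $A$ is conditional expectation given $\mathcal F_A$ under Lebesgue measure. Its acceptance probability is thus $q_A=\operatorname{vol}(\Omega_j\mid\mathcal F_A)$. With $\varphi_A=E[\varphi\mid\mathcal F_A]$, the move in block $A$ acts as
$$\varphi\mapsto q_A\varphi_A+(1-q_A)\varphi .$$
Hence $P_j$ is self-adjoint with spectrum in $[0,1]$. As there are at most $N$ blocks,
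$$\mathcal E(\varphi):=\langle\varphi,\varphi-P_j\varphi\rangle\ge\frac1N\sum_AE\big[q_A(\varphi-\varphi_A)^2\big].$$

*Acceptance.* Let $U$ be the union of the sets meeting $A$. Let $\Omega'$ be the event that all sites $i\le j$ outside $U$ are stable. Then $\Omega_j\subseteq\Omega'\in\mathcal F_A$, so $q_A=0$ outside $\Omega'$. By Harris's inequality, (L1), (L3) and Lemma 2, $\operatorname{vol}(\Omega_j)\ge\frac14M^{-96\kappa^2}\operatorname{vol}(\Omega')$. Therefore, for $\tau>0$,
$$\mu_j\{q_A\le\tau\}=\frac{\int q_A\mathbf 1\{q_A\le\tau\}\,d\omega}{\operatorname{vol}(\Omega_j)}\le4\tau M^{96\kappa^2}.$$
Writing $\mathcal D(\varphi)=\sum_AE(\varphi-\varphi_A)^2$, we obtain
$$\mathcal D(\varphi)\le\frac N\tau\,\mathcal E(\varphi)+4\tau NM^{96\kappa^2}.\tag{3}$$

*Convexity.* Split $\omega$ into the $N(k+1)$ entries $\xi$ occurring in (2) and the remaining entries $\zeta$. Under $\mu_j$ the entries of $\zeta$ are independent of each other and of $\xi$, while $\xi$ is uniform on a convex polytope in the unit cube. This polytope contains the cube given by $Y_a\ge\frac12\ge Y_{a,i}$. After translation and scaling, the cited theorem applies with $R=3$.

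Let $\Gamma$ be the coordinate hit-and-run operator. It is an average of orthogonal projections, so its spectrum lies in $[0,1]$. Let $\psi=E[\varphi\mid\xi]$ and $\delta=\beta/6$. Starting from the density $(1+\psi)/(1+E\psi)\le2$, we get $E|\Gamma^t\psi-E\psi|\le4\delta$, where $t=(N/\delta)^{O(1)}$ does not depend on $\psi$ or $j$. Hence
$$\operatorname{Var}\psi=\langle\psi,\psi-\Gamma^t\psi\rangle+\langle\psi,\Gamma^t\psi-E\psi\rangle\le t\,\langle\psi,\psi-\Gamma\psi\rangle+4\delta .$$
The last inner product is the average, over the entries $e$ of $\xi$, of $E\operatorname{Var}(\psi\mid\xi_{-e})$. If $e$ belongs to a table with home $A$, then $E[\varphi_A\mid\xi]$ does not depend on $e$. By Jensen's inequality,
$$E\operatorname{Var}(\psi\mid\xi_{-e})\le E\big(\psi-E[\varphi_A\mid\xi]\big)^2\le E(\varphi-\varphi_A)^2\le\mathcal D(\varphi).$$
Next group the entries of $\zeta$ by home block. Since $\varphi_A$ does not depend on group $A$, the Efron–Stein inequality gives $E\operatorname{Var}(\varphi\mid\xi)\le\mathcal D(\varphi)$. Altogether,
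$$\operatorname{Var}\varphi\le(t+1)\mathcal D(\varphi)+4\delta.\tag{4}$$

*Conclusion.* Choose $\tau$ so that $4(t+1)\tau NM^{96\kappa^2}=\delta$, and apply (3) and (4) to $P_j^T\varphi$. By the spectral theorem, $\mathcal E(P_j^T\varphi)\le\max_{0\le s\le1}s^{2T}(1-s)\le1/T$. So the variance is at most $(t+1)N/(\tau T)+5\delta$, and $T=\lceil(t+1)N/(\tau\delta)\rceil$ suffices. □

Inequalities (3) and (4) form a weak Poincaré inequality; such inequalities have been combined with annealing in [21]. They do not give mixing from every starting point, so the next proof keeps the densities bounded at each level.

**Proposition 6.** *For a $\kappa$-local structure with $k>\lambda$, the splitting estimator is accurate for suitable $n,T=M^{O(1)}$.*

*Proof.* Take $\gamma=M^{-4}$, $n=M^{12}$, $\beta=M^{-25}$, and $T$ from Lemma 4. Put $\theta_j=\operatorname{vol}(\Omega_j)/\operatorname{vol}(\Omega_{j-1})$. Then $\prod_j\theta_j=\pi$, and $\theta_j\ge1/2$ by Harris's inequality.

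For the ideal procedure we construct events $G_0\supseteq\dots\supseteq G_{N-1}$, with $G_j$ determined by the run up to population $j$, such that:

- on $G_j$ we have $|\hat\theta_{j+1}-\theta_{j+1}|\le\gamma$;
- each member $\omega$ of population $j$ satisfies $P\{G_j,\ \omega\in F\}\le2\mu_j(F)$ for all measurable $F$.

For $j=0$ the first condition defines $G_0$, and it fails with probability at most $1/(n\gamma^2)$.

Let $j\ge1$, and let $\omega'$ be the survivor chosen as parent of a given member of population $j$. On $G_{j-1}$ we have $\hat\theta_j\ge\theta_j/2$, so
$$P\{G_{j-1},\ \omega'\in F\}\le\frac2{\theta_j}\cdot2\mu_{j-1}(F\cap\Omega_j)=4\mu_j(F).$$
This measure therefore has a density $\varphi\le4$ with respect to $\mu_j$, of mean at most 1. The corresponding density for the child is $P_j^T\varphi$, with variance at most $16\beta$. To obtain $G_j$, remove three events from $G_{j-1}$.

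1. Some child lies in $\{P_j^T\varphi>2\}$. Since $s\le2(s-1)^2$ for $s\ge2$, this has probability at most $32n\beta$.
2. At some parent, $P_j^T\mathbf 1_{\Omega_{j+1}}$ differs from its mean $\theta_{j+1}$ by more than $\gamma/2$. By Lemma 4 and Chebyshev's inequality, this has probability at most $16n\beta/\gamma^2$.
3. The fraction $\hat\theta_{j+1}$ differs by more than $\gamma/2$ from its conditional mean given the past and the parents. The children are conditionally independent, so this has probability at most $1/(n\gamma^2)$.

Both conditions now hold for $G_j$. The total probability removed is at most $N(48n\beta/\gamma^2+1/(n\gamma^2))\le M^{-3}$. On $G_{N-1}$ the ratio $Z/(2^N\pi)$ is within $4N\gamma\le M^{-3}$ of 1.

The choices of $n$ and $T$ do not involve $C$. So for large $C$ the error in Lemma 3 is at most $M^{-3}$, and the real procedure satisfies
$$P\{|Z/E\nu-1|>M^{-3}\}\le2M^{-3}.$$

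It remains to replace $E\nu$ by $\nu$. Since $E[Z\mid g]\le\nu$, Jensen's inequality gives
$$E|\nu-E\nu|=2E(E\nu-\nu)_+\le2E(E\nu-Z)_+\le6M^{-3}E\nu.\tag{5}$$
Thus $Z/E\nu$ and $\nu/E\nu$ are both within $1/(3M)$ of 1, except with probability $2M^{-3}+18M^{-2}\le1/M$. In that case $|Z/\nu-1|\le1/M$. □

### 3.2 Random Interactions

Here a set typically meets about $\min(k^2,N)$ others, so the preceding acceptance estimate is not available. We show instead that a quadrat with $\rho=\lambda/k$ contains the right proportion of optima. The key estimate says that fixing a table changes the probability of local optimality by only a polynomial factor on average.

**Proposition 7.** *For the random structure with $k>\lambda$, the quadrat estimator with $\rho=\lambda/k$ is accurate and makes $M^{O(1)}$ evaluations.*

*Proof.* The cost follows from Prop. 5, since $(1+\rho)^k\le e^\lambda$. Let $G$ be the event that every site lies in at least $k/2$ sets. Chernoff's bound gives $P(G)\ge1-Ne^{-K/8}$. Note that $\pi$ is now a function of the structure $B$. Put
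$$W=\frac{|Q\cap\mathcal X^o|}{2^{|D|}\pi},\qquad\text{so that }E[W\mid B]=1 .$$

*Reduction to shared tables.* Two independent uniform points of $Q$ differ on a set $\Delta$ that contains each site independently with probability $\rho/2$. Let $I(\Delta)=\{a:|B_a\cap\Delta|\le2\}$. The margins at the two points use disjoint entries of every table outside $I(\Delta)$. So, given the tables in $I(\Delta)$, the events that the two points are local optima are independent.

For an index set $I$, let $\pi_I$ be the supremum, over the values of the tables in $I$, of the conditional probability that a fixed point is a local optimum. Then $\pi_\emptyset=\pi$, and
$$E[W^2\mid B]\le E_\Delta\big[\pi_{I(\Delta)}/\pi\big].\tag{6}$$

*The effect of the tables in $I$.* Fix a nonempty $I$, and condition on the sets $B_a$ with $a\notin I$. Let $m_i'$ be the margins formed from these sets alone. Let $J$ consist of the sites lying in at least $k/4$ of them. For $b\in\mathbb R^J$ put
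$$p(b)=P\{m_i'+b_i\ge0\ \ \forall i\in J\}.$$
This is a marginal of the indicator of a convex set, so it is log-concave by Prékopa's theorem [22]. It is nondecreasing, and by Lemma 2 it is positive near 0. Hence there is a vector $z\ge0$, determined by the conditioned sets, with
$$p(b)\le p(0)e^{\langle z,b\rangle}\quad\text{for all }b.\tag{7}$$
Set $z_i=0$ for $i\notin J$. Take $b=(-h,\dots,-h)$ in (7) and use Lemma 2 with $\kappa=4$. Since $y^2N\ge\ln4$,
$$\sum_iz_i\le\frac{\ln4+12y^2N}{h}\le\frac{104\,yN}{k}\le\frac{18N}k.\tag{8}$$

For $i\in J$ we have $P\{m_i'\ge1\}\ge1/48$. Indeed, two of the differences in (2) sum to at least 1 with probability $1/24$, and the remaining sum is symmetric. Harris's inequality gives $p(-e_i)\ge p(0)/48$. By (7) and the convexity of the exponential,
$$e^{z_i}\le48\qquad\text{and}\qquad e^{z_i}\le1+13z_i.\tag{9}$$

Now expose the remaining sets, and let $c_i=|\{a\in I:i\in B_a\}|$. Whatever the tables in $I$ are, $m_i\le m_i'+c_i$. So (7) gives
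$$\pi_I\le p(0)\prod_{a\in I}\prod_{i\in B_a}e^{z_i}.$$
On $G$, every site outside $J$ has $c_i>k/4$, so there are at most $4|I|$ such sites. The point is a local optimum if these sites are stable, $m_i'\ge0$ on $J$, and $Y_a\ge\max_iY_{a,i}$ for every $a\in I$. Harris's inequality therefore gives $\pi\ge2^{-4|I|}p(0)(k+1)^{-|I|}$. Using $\mathbf 1\{|B_a\cap\Delta|\le2\}\le4\cdot2^{-|B_a\cap\Delta|}$, we obtain
$$\mathbf 1_G\,\mathbf 1\{I(\Delta)=I\}\,\frac{\pi_I}\pi\le\prod_{a\in I}\Big(64(k+1)\prod_{i\in B_a}w_i\Big),\qquad w_i=e^{z_i}2^{-\mathbf 1\{i\in\Delta\}}.\tag{10}$$

*Averaging.* Fix $\Delta$ with $|\Delta|\ge\rho N/4$. The sets $B_a$, $a\in I$, are independent of each other and of $z$. By (9), $w_i\le1+13z_i-\frac12\mathbf 1\{i\in\Delta\}$. Maclaurin's inequality bounds the mean product over a uniform $K$-subset by the $K$-th power of the mean. With (8) and $k/(2N)\le K/(N-1)\le k/N$, this yields
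$$E\prod_{i\in B_a}w_i\le48\exp\Big(\frac K{N-1}\Big(13\sum_iz_i-\frac{|\Delta|-1}2\Big)\Big)\le48\,e^{235-\lambda/16}.$$
So the mean of (10) is at most $\chi^{|I|}$, where $\chi=O(ke^{-\lambda/16})$. The sum over nonempty $I$ is at most $(1+\chi)^N-1$.

The event $|\Delta|<\rho N/4$ has probability at most $e^{-\lambda N/(16k)}$. There we use $\pi_I/\pi\le1/\pi\le4M^{384N/k}$, which holds on $G$ by Lemma 2. The case $I(\Delta)=\emptyset$ contributes at most $P(G)$ to $E[\mathbf 1_GW^2]$. From (6) we conclude that, for large $C$,
$$E\big[\mathbf 1_G(W-1)^2\big]\le(1+\chi)^N-1+4\big(M^{384}e^{-\lambda/16}\big)^{N/k}\le M^{-5}.\tag{11}$$

The average of $W$ over quadrats is $\overline W=\nu/(2^N\pi)$, so (11) also holds for $\overline W$. Hence $W$ and $\overline W$ are both within $1/(3M)$ of 1, except with probability $18M^{-3}+Ne^{-K/8}\le1/(2M)$. By Prop. 5, $Z/\nu=W/\overline W$ except with probability $1/(2M)$. □

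### 3.3 Arbitrary Balanced Interactions

Without an assumption on how the sets overlap, we can still show that the quadrat contains an optimum.

**Proposition 8.** *Let $k>\lambda$, and let every site lie in between $k/\kappa$ and $\kappa k$ sets. With probability at least $1-1/M$, the quadrat estimator with $\rho=\lambda/k$ satisfies $Z\ge2^{N(1-2\lambda/k)}$.*

*Proof.* Take $\Lambda_x$ from Lemma 2, with $U$ the set of all sites, and let $V$ be its average over $x\in Q$. Then $EV=1$ and, with $\Delta$ as before,
$$EV^2=E\prod_aF_a,\qquad F_a=(1+12y^2)^{\mathbf 1\{B_a\cap\Delta=\emptyset\}}.$$
Finner's inequality [23] states that $E\prod_aF_a\le\prod_a(EF_a^d)^{1/d}$ for nonnegative functions of independent variables, if each variable enters at most $d$ functions. With $d=\lfloor\kappa k\rfloor$ it gives
$$EV^2\le\big(1+e^{-\lambda/2}M^{96\kappa^2}\big)^N\le1+M^{-3}.$$
So $V\ge1/2$ except with probability $4M^{-3}$. By Lemma 2, the points that are not local optima contribute at most $N/M^2$ to $EV$. Their contribution to $V$ is therefore below $1/2$ except with probability $2N/M^2$. Outside these two events $Q$ contains a local optimum.

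Finally, $|D|\le2\rho N$ except with probability $e^{-\lambda/3}$. These three probabilities sum to at most $1/(2M)$, and Prop. 5 completes the proof. □

### 3.4 The Resulting Intervals

*Proof of Theorem 1.* In every case $L$ is formed as in Prop. 3. It is valid for all $g$ by Props. 4 and 5.

For (a) and (b) with $k\le\lambda$, use the quadrat procedure with $\rho=1$. By Prop. 5 it returns $\nu$ except with probability $1/(2M)$, and it runs in polynomial time for the adjacent structure. For $k>\lambda$, use Prop. 6 in case (a), which gives polynomial time, and Prop. 7 in case (b). Since $\ln M=O(\ln(N/\varepsilon\alpha))$, all bounds have the stated form.

For (c), use $\rho=1$ if $k\le2\lambda/\eta$, at a cost of $M^{O(1/\eta)}$ evaluations, and Prop. 8 otherwise. In both cases all $\ell$ runs give $Z\ge2^{-\eta N}\nu$ except with probability $\ell/M\le\alpha$. It remains to note that $\alpha^{1/\ell}\ge1/2$. □

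**Corollary 1.** *In cases (a) and (b), outside a set of landscapes of probability at most $\alpha$, one can sample within total variation distance $\varepsilon$ of the uniform law on $\mathcal X^o$, at the cost stated in Theorem 1.*

*Proof.* The estimators just used are accurate, so Prop. 3 applies. □

For comparison, take $K=\lfloor\sqrt N\rfloor$ in (a) or (b). By (5), (11) and Lemma 2, with high probability $\nu=(1+o(1))2^N\pi=2^{(1-o(1))N}$. The earlier methods then behave as follows.

- By Prop. 1, a distribution-free bound based on the outcomes of restarts needs $2^{(1/2-o(1))N}$ of them to approach $\nu$.
- Random sampling needs of order $1/\pi$ points, and $\pi\le\exp(-\Omega(N/k))$. To see this, apply the bounded differences inequality to $\sum_i\max(-m_i,0)$. This sum vanishes at an optimum and has mean $\Omega(N\sqrt k)$. It changes by at most $k$ with each $Y_a$, and by at most 1 with each $Y_{a,i}$.
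- Learning $g$ means finding at least $2^k$ Walsh coefficients.

## 4 Conclusions and Further Work

The quadratic limit noted in [1] is unavoidable for distribution-free bounds based on the outcomes of restarts, and for arbitrary procedures on worst-case landscapes. On the adjacent and random $NK$ models it disappears for every $K$. Polynomially many evaluations give a lower bound that is valid without the model and almost exact under it, and no assumption on basins is involved. The almost uniform samples of Corollary 1 also allow other properties of the optima to be estimated without the bias of local search.

The upper confidence limits do rely on the $NK$ model, and we have treated only uniformly distributed tables. The exponents in the proofs are large, so the parameter values are not practical recommendations. The lower bounds, however, remain valid for any choice of blocks, $n$, $T$ and $\rho$. They can therefore be tried with small parameters on other benchmarks.

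The main open issue is computing time. We do not know whether polynomial time suffices for the random structure, or for local structures such as the two-dimensional torus when $K$ is fixed.
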